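# Exact Sliding Mode Observers for All Strongly Reconstructible Linear Time Varying Systems with Bounded Unknown Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which linear time varying systems with a bounded unknown input admit a finite time exact sliding mode observer. The coefficient matrices are measurable, locally bounded and known in advance, and the input bound is known. It is shown that if, from every starting time, some causal rule eventually recovers the state, then so does a time varying sliding mode observer whose order is linear in the state dimension. The observer settles at a time independent of the initial states and is robust to measurement noise, locally uniformly in time. No rank condition, differentiability or stable linear error system is required. For bounded coefficients, arbitrarily fast observers with time-uniform robustness are shown to exist exactly for uniformly strongly observable systems.

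**Key words.** linear time varying system, unknown input, exact reconstruction, strong observability, left invertibility, sliding mode

## 1. Introduction

State estimation under unknown inputs is needed in fault diagnosis and in output feedback control of perturbed plants. For linear time invariant systems, a linear observer that is insensitive to the input requires a rank condition [7]. If the input has a known bound, strong observability suffices for exact reconstruction in finite time [1, 5]. These observers rest on Levant's robust exact differentiators [10].

Exact observers for linear time varying (LTV) systems follow the same route. Kratz and Liebscher [9] express the state through output derivatives. Galván-Guerra, Fridman and Dávila [6] apply such a formula to the error of a least squares filter. Tranninger, Zhuk, Steinberger, Fridman and Horn [15] replace this filter by an observer on the non-stable tangent space. Their design needs a constant rank system, differentiable coefficients and inputs, and a bounded input bounded state stable first stage. They name the relaxation of smoothness as an open problem. The first stage was later removed for a class of systems with suitable structure [3]; see also [2]. The linear observer in [14] allows unbounded inputs, but it is asymptotic and needs differentiable coefficients and a uniform rank condition.

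These methods leave the existence question open, because the output can determine the state although no formula in output derivatives exists. This happens for rough coefficients. It also happens when part of the state is revealed only at isolated instants. The rule that recovers the state may then use a whole output history, and it is not evident that a finite-dimensional system can carry it out.

This work answers the question for measurable, locally bounded coefficients and a known input bound. The obvious necessary condition is that trajectories with zero output eventually vanish, whatever their starting time. Theorem 5.1 shows that this condition is sufficient for a robust, finite time exact observer of order $O(n)$, where $n$ is the state dimension. In particular, every strongly observable LTV system has such an observer with any prescribed settling time. Theorem 5.5 treats robustness that is uniform in time.

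The main step is an observer of order $2n+1$ for a known initial state, which differentiates no signal. Its estimate is always a trajectory of the plant, so the accumulated output error bounds the state error unconditionally. The same accumulated error selects one of infinitely many linear correctors. Each corrector stops it from crossing a threshold, and the thresholds tend to zero.

Several ingredients are classical. Steering a plant copy by extremal shift is due to Krasovskii and Subbotin [8] and was used for approximate input reconstruction by Osipov and Kryazhimskii [12]. Switching by an accumulated output error is familiar from universal adaptive control [11]. Section 3 gives a time varying form of Willems' almost disturbance decoupling [16].

The result is an existence theorem. The gains are designed from coefficients known in advance, and neither numerical efficiency nor optimal noise sensitivity is claimed.

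Section 2 collects definitions and a duality lemma. Section 3 constructs the linear correctors, and Section 4 turns them into an exact observer for a known initial state. Section 5 proves the main results. Examples follow in Section 6, and Section 7 concludes.

**Notation.** The Euclidean and induced norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the $L^1$ and $L^\infty$ norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Moreover, $\operatorname{sgn}v=v/\|v\|$ with $\operatorname{sgn}0=0$. The projection onto the closed ball of radius $\rho$ is $\operatorname{sat}_\rho$, and $\Pi_W$ is the orthogonal projector onto a subspace $W$.

## 2. Preliminaries

### 2.1. Motions and strong reconstructibility

The plant is
$$\dot x=A(t)x+D(t)w,\qquad y=C(t)x+\eta,\qquad t\ge0, \tag{2.1}$$
with state $x\in\mathbb R^n$, unknown input $w\in\mathbb R^m$ and locally integrable noise $\eta\in\mathbb R^r$. Throughout, $A,D,C$ are Borel measurable and locally bounded. The transition matrix of $A$ is $\Phi$.

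A *motion* on an interval is a solution $x$ of (2.1) with a bounded measurable input. It is *admissible* if the input satisfies $\|w\|_\infty\le1$, and *invisible* if $Cx=0$ almost everywhere. Any other known input bound can be absorbed in $D$. A known input can be removed by one additional plant copy.

**Definition 2.1 (Reconstructibility, observability, invertibility).** System (2.1) is

- *strongly reconstructible* if for every $a\ge0$ there is $\tau(a)>a$ such that every invisible motion on $[a,t]$ with $t\ge\tau(a)$ satisfies $x(t)=0$;
- *strongly observable* if every invisible motion on a non-degenerate interval vanishes identically;
- *left invertible on $[a,b]$* if every invisible motion on $[a,t]$ with $t\le b$ and $x(a)=0$ vanishes identically.

Left invertibility refers here to the state, so $D$ need not be injective. A strongly observable system is strongly reconstructible with $\tau(a)=a+T$ for every $T>0$.

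### 2.2. Solution concept

**Definition 2.2 (Sliding mode observer).** A sliding mode observer is an equation $\dot\xi=F(t,\xi,y(t))$ with Borel measurable $F$. Its order is $\dim\xi$, and its first $n$ states form the estimate $\hat x$. Its solutions are the locally absolutely continuous functions with
$$\dot\xi(t)\in\bigcap_{\delta>0}\overline{\operatorname{co}}\,\{F(t,\xi',y(t)):\|\xi'-\xi(t)\|<\delta\}\quad\text{a.e.} \tag{2.2}$$
For every locally integrable $y$, two properties are required. On bounded sets of $(t,\xi)$, $\|F\|$ is bounded by an integrable function of $t$. No solution escapes in finite forward time.

Filippov solutions then exist for every initial state and every signal [4, §7], and they satisfy (2.2). All statements below hold for *all* solutions of (2.2).

The observer is assembled from *blocks*. A block on $[a,b]$ is an equation of the above form, started from the zero state at time $a$. Its right-hand side is bounded by an integrable function of $t$ alone. At each $t$, it is Lipschitz in the signal fed to the block, uniformly in the state. A block has a *readout*, which is a function of time and state that is continuous in the state. By these continuity properties, each block in a cascade obeys its own inclusion (2.2). States for which no equation is given are held constant.

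A readout *recovers* a quantity in some norm if, for every $\varepsilon>0$, there is $\delta>0$ such that $\|\eta\|_1\le\delta$ implies an error of at most $\varepsilon$. The number $\delta$ must be common to all solutions and all plant trajectories under consideration. Recovery thus includes exactness for $\eta=0$.

### 2.3. Approximation by output integrals

Let $W=\{0\}$ or $W=\mathbb R^n$, and consider motions on $[a,b]$ with $x(a)\in W$. A functional is called *regular* if it has the form $\alpha^Tx(a)+\int_a^b\beta^Tw\,dt$ with $(\alpha,\beta)\in W\times L^1$. Components of $x(t)$ and integrals of $x$ against bounded kernels are regular.

**Lemma 2.3 (Duality).** *Let $\mathcal S$ be a linear space of regular functionals. Let $f$ be regular and vanish on every motion on which all members of $\mathcal S$ vanish. Then for every $\varepsilon>0$ there is $s\in\mathcal S$ with*
$$f-s=\int_a^b\gamma^Tw\,dt,\qquad\|\gamma\|_1\le\varepsilon .$$

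*Proof.* The dual of $W\times L^1$ is the space $W\times L^\infty$ of pairs $(x(a),w)$. By the Hahn–Banach theorem, there are $s_k\in\mathcal S$ with $s_k\to f$ in $W\times L^1$. The first components of the members of $\mathcal S$ form a finite-dimensional space $U$, which therefore contains the first component $\alpha_f$ of $f$. Let $R:U\to\mathcal S$ be a linear right inverse of the projection onto $U$. Then $s_k+R(\alpha_f-\alpha_{s_k})$ tends to $f$ and has first component $\alpha_f$. ∎

## 3. Almost Decoupling of Bounded Inputs

In this section and the next, the system is left invertible on a compact interval $[a,b]$. Substitute $\Phi(a,t)x$ for $x$ and rescale time, state and output by constants. This gives the normal form
$$\dot x=D(t)w,\qquad y=C(t)x+\eta,\qquad t\in[0,1],\qquad\|D\|_F\le1,\quad\|C\|\le1 . \tag{3.1}$$

Left invertibility is assumed for bounded inputs only, whereas a Riccati equation measures inputs in $L^2$. A suitable time varying weight closes this gap.

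**Lemma 3.1 (Almost decoupling).** *For every $\varepsilon>0$ there are a measurable gain $L$ and a number $\kappa(\varepsilon)\ge1$ such that the transition matrix $\Psi$ of $-LC$ satisfies*
$$\int_0^t\|\Psi(t,s)D(s)\|\,ds\le\varepsilon\qquad(0\le t\le1),$$
*and $\|L(s)\|$, $\|\Psi(t,s)\|$ and $\|\Psi(t,s)L(s)\|$ are at most $\kappa(\varepsilon)$ for $0\le s\le t\le1$.*

*Proof.* Fix an integer $M\ge\max(3,6/\varepsilon^2)$ and put $t_i=i/M$. By left invertibility and Lemma 2.3, there are bounded kernels $K_i$ such that all motions with $x(0)=0$ satisfy
$$x(t_i)=\int_0^{t_i}(K_iCx+\Gamma_iw)\,ds,\qquad\int_0^{t_i}\|\Gamma_i\|_F\,ds\le\frac1M,\qquad 0\le i<M. \tag{3.2}$$
Extend $K_i$ and $\Gamma_i$ by zero. The weight $p=1+\sum_i\|\Gamma_i\|_F$ has $\int_0^1p\le2$. Choose $\rho\in(0,1]$ with $\rho\int_0^1\|K_i\|_F^2\le1/M$ for all $i$, and set
$$\dot P=p^{-1}DD^T-\rho^{-1}PC^TCP,\qquad P(0)=0,\qquad L=\rho^{-1}PC^T .$$
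Variation of constants gives
$$P(t)=\int_0^t\Psi(t,s)\left(p^{-1}DD^T+\rho LL^T\right)\Psi(t,s)^T\,ds. \tag{3.3}$$
Thus $P\succeq0$. Since also $\dot P\preceq DD^T$, the solution exists on $[0,1]$.

Let $t\in[t_i,t_{i+1}]$ and $\Lambda(s)=I-\int_s^tK_iC\,d\theta$. Inserting $x=\int Dw$ in (3.2) shows that $\Lambda D=\Gamma_i$ almost everywhere on $[0,t_i]$. On $[t_i,t]$, $\Lambda=I$. Completing the square yields
$$\frac{d}{ds}\operatorname{tr}(\Lambda P\Lambda^T)\le p^{-1}\|\Lambda D\|_F^2+\rho\|K_i\|_F^2 .$$
As $p\ge\max(1,\|\Gamma_i\|_F)$, integration gives $\operatorname{tr}P(t)\le3/M\le1$. By (3.3) and the Cauchy–Schwarz inequality,
$$\int_0^t\|\Psi D\|\,ds\le\sqrt{6/M}\le\varepsilon,\qquad\int_0^t\|\Psi L\|\,ds\le\rho^{-1/2}.$$
Finally, $\|L\|\le\rho^{-1}$, and $\partial_s\Psi=\Psi LC$ implies $\|\Psi\|\le1+\rho^{-1/2}$. Any $\kappa(\varepsilon)\ge2\rho^{-3/2}$ is therefore suitable. ∎

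Define
$$\omega(s)=\inf_{\varepsilon>0}\big(2\varepsilon+\kappa(\varepsilon)s\big).$$
This function is non-decreasing and tends to zero as $s\to0$. If $e(0)=0$ and $\dot e=Dv$ with $\|v\|_\infty\le2$, then $\dot e=-LCe+Dv+LCe$ for each of the gains above. Hence
$$\|e(t)\|\le\omega\Big(\int_0^t\|Ce\|\,ds\Big). \tag{3.4}$$

## 4. Left Invertibility and Observer Design

### 4.1. Observer design

Thresholds $s_j$ are chosen recursively, starting from $s_0=1$. Given $s_j$, put
$$\varepsilon_j=\frac{s_j^2}{52},\qquad\kappa_j=\kappa(\varepsilon_j),\qquad g_j=\frac{s_j}{4\kappa_j^2},$$
and let $L_j$ be the gain of Lemma 3.1 for $\varepsilon_j$. Choose $s_{j+1}>0$ so small that
$$\kappa_j\big(\omega(3s_{j+1})+s_{j+1}\big)\le\varepsilon_j . \tag{4.1}$$
In particular, $s_{j+1}\le s_j/52$.

With the output error $e_y=\operatorname{sat}_2(y-C\hat x)$, the observer for (3.1) is
$$\begin{aligned}
\dot{\hat x}&=D\operatorname{sgn}(D^T\zeta),\\
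\dot\sigma&=\|e_y\|,\\
\dot\zeta&=\begin{cases}\operatorname{sat}_{s_j}\!\big(L_j(g_je_y-C\zeta)\big)&\text{if }2s_{j+1}<\sigma<s_j\text{ for some }j,\\-2\operatorname{sgn}\zeta&\text{otherwise.}\end{cases}
\end{aligned} \tag{4.2}$$

In the $j$-th zone of $\sigma$, the vector $\zeta/g_j$ is a linear estimate of $x-\hat x$. Between the zones, $\zeta$ is cleared. Only the direction of $\zeta$ enters the first equation, so the small factors $g_j$ do not affect the estimate. They keep the right-hand side bounded although the gains $L_j$ may be unbounded in $j$. Since $g_j\kappa_j\le1$, system (4.2) is a block of order $2n+1$.

### 4.2. Stability analysis of the error system

**Theorem 4.1 (Exactness from a known initial state).** *Let (3.1) be left invertible on $[0,1]$, and let $x$ be an admissible motion with $x(0)=0$. If $\|\eta\|_1\le s_{j+1}$, then every solution of (4.2) from the zero state satisfies*
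$$\|x(t)-\hat x(t)\|\le\omega(2s_j)\qquad(0\le t\le1).$$
*Thus $\hat x$ recovers $x$ uniformly on $[0,1]$.*

*Proof.* Every solution satisfies $\dot{\hat x}=D\hat w$ for a measurable $\hat w$ with
$$\|\hat w\|\le1,\qquad\zeta^TD\hat w=\|D^T\zeta\|. \tag{4.3}$$
The error $e=x-\hat x$ obeys $\dot e=D(w-\hat w)$, so $\|Ce\|\le2$. Therefore $e_y=Ce+\eta'$ with $\|\eta'\|\le\|\eta\|$ pointwise. By (3.4), whatever $\zeta$ has done,
$$\|e(t)\|\le\omega(\sigma(t)+s_{j+1}). \tag{4.4}$$
It suffices to show that $\sigma$ stays below $s_j$.

Suppose that $\sigma$ first reaches $s_j$ at $t_4\le1$. Let $t_1$ be the last time with $\sigma=s_{j+1}$, and let $[t_2,t_3]$ be the set on which $\sigma=2s_{j+1}$.

*Step 1: $\zeta(t_3)=0$.* On $[0,t_1]$, only zones of index at least $j+1$ and the clearing term contribute to (2.2). The former have speed at most $s_{j+1}$, and the latter does not increase $\|\zeta\|$. Thus $\|\zeta(t_1)\|\le s_{j+1}$.

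As $\dot\sigma\le2$, one has $t_2-t_1\ge s_{j+1}/2$. Only the clearing term acts on $(t_1,t_2)$, so $\zeta(t_2)=0$.

On $[t_2,t_3]$, $\sigma$ is constant, and hence $e_y=0$ almost everywhere. Every velocity allowed by (2.2) then gives $\frac d{dt}\|\zeta\|\le\kappa_j\|\zeta\|$. Consequently $\zeta(t_3)=0$.

*Step 2: the corrector is accurate on $[t_3,t_4]$.* Let
$$\dot{\tilde e}=L_j(e_y-C\tilde e),\qquad\tilde e(t_3)=0.$$
Lemma 3.1 gives $\|\tilde e\|\le2\kappa_j$, so $\|g_j\dot{\tilde e}\|\le g_j\kappa_j(2+2\kappa_j)\le s_j$. Thus $g_j\tilde e$ solves the equation of zone $j$ without saturating. That equation is Lipschitz in $\zeta$, whence $\zeta=g_j\tilde e$ on $[t_3,t_4]$.

The difference $d=e-\tilde e$ satisfies
$$\dot d=-L_jCd+D(w-\hat w)-L_j\eta',\qquad d(t_3)=e(t_3).$$
By Lemma 3.1, (4.4) and (4.1),
$$\|d\|\le\kappa_j\omega(3s_{j+1})+2\varepsilon_j+\kappa_js_{j+1}\le3\varepsilon_j .$$

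*Step 3: the zone is not crossed.* By (4.3), $\tilde e^TD(w-\hat w)\le0$. Hence, on $[t_3,t_4]$,
$$\frac d{dt}\|e\|^2\le2d^TD(w-\hat w)\le12\varepsilon_j .$$
Since $\|e(t_3)\|\le\varepsilon_j\le1$, it follows that $\|e\|^2\le13\varepsilon_j=s_j^2/4$. Then
$$\sigma(t_4)\le2s_{j+1}+\tfrac12s_j+s_{j+1}<s_j,$$
which is a contradiction. ∎

**Remark 4.2 (Matched disturbances).** The states $(\zeta,\sigma)$ are driven by $e_y$ alone. They therefore form an output feedback controller $u=\operatorname{sgn}(D^T\zeta)$ of order $n+1$ for the plant $\dot e=D(w-u)$, $e(0)=0$. Without noise, it rejects every admissible disturbance exactly on the interval, with no more control amplitude than the disturbance bound.

## 5. Finite Time Exact Reconstruction

### 5.1. The existence criterion

**Theorem 5.1 (Existence of exact observers).** *Let $A,D,C$ be measurable and locally bounded. The following are equivalent.*

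1. *For every $t_0\ge0$ there is a rule assigning an estimate $\hat x(t)$ to $y|_{[t_0,t]}\in L^1$ such that, for $\eta=0$ and every admissible motion on $[t_0,\infty)$, $\hat x(t)=x(t)$ for all sufficiently large $t$.*
2. *System (2.1) is strongly reconstructible.*
3. *There is a sliding mode observer of order $101n+12$ with the following property. For every $t_0\ge0$ there is $t_f$ such that, for all $t_1>t_f$ and $\varepsilon>0$, some $\delta>0$ satisfies*
$$\int_{t_0}^{t_1}\|\eta\|\,dt\le\delta\quad\Longrightarrow\quad\|x-\hat x\|\le\varepsilon\ \text{ on }[t_f,t_1]$$
*for all admissible motions on $[t_0,\infty)$, all initial states $\xi(t_0)$ and all solutions. In particular, $\hat x=x$ on $[t_f,\infty)$ if $\eta=0$.*

*If $\tau(a)\le a+T$ for all $a$, the observer can be chosen with $t_f\le t_0+5T$.*

The rule in (1) may be discontinuous, may have infinite memory, and may settle at a time that depends on the motion. The constant in the order has not been optimized.

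*Proof of (3)⇒(1)⇒(2).* For the first implication, assign to each output record the final estimate of one solution from the zero state.

Suppose that (2) fails at the starting time $a$. Then there are $t_k\uparrow\infty$ and invisible motions $\nu_k$ on $[a,t_k]$ with $\nu_k(t_k)\ne0$, $k\ge1$. Continue them with zero input. Scale them successively so that the initial value and the input of $\nu_k$ are bounded by $2^{-k}$, and
$$\|\nu_k(t_i)\|\le2^{-k-1}\|\nu_i(t_i)\|\qquad(i<k).$$
Every sum $x=\sum_kc_k\nu_k$ with $c_k\in\{0,1\}$ is admissible. Its output on $[a,t_k]$, and hence $\hat x(t_k)$, depends only on $c_1,\dots,c_{k-1}$.

Choose $c_k$ so that $\sum_{i\le k}c_i\nu_i(t_k)$ is at distance at least $\|\nu_k(t_k)\|/2$ from $\hat x(t_k)$. The later terms contribute at most $\|\nu_k(t_k)\|/4$. The rule thus errs at every $t_k$, and (1) fails. ∎

The remaining implication is proved in Section 5.4. The difficulty is that an unknown initial state need not be revealed at once. Part of it may become visible immediately after a single instant. Another part may be determined only in the limit as an instant is approached. The next two lemmas handle these cases.

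### 5.2. Information revealed at single instants

**Lemma 5.2 (Unknown initial directions).** *Let $W\subset\mathbb R^n$ be a subspace such that every invisible motion on $[a,t]$, $a<t<b$, that starts in $W$ vanishes identically. Let $B:[a,b)\to[1,\infty)$ be non-decreasing. Consider the solutions $z$ of (2.1) on $[a,b)$ with $z(a)\in W$ and $\|z(t)\|,\|w(t)\|\le B(t)$. There is a block of order $6n+1$ which, fed with $Cz+\eta$, recovers $z$ uniformly on each compact subset of $(a,b)$.*

*Proof.* Put $h(t)=\int_t^bB(s)^{-1}ds$ and $\varphi(t)=(t-a)h(t)$. Then $hB$, $\varphi B$ and $\dot\varphi B$ are bounded. Consider the auxiliary system
$$\begin{aligned}
\dot X&=v_0,\\
\dot X_1&=\varphi v_0-(\dot\varphi I+\varphi A)X-(t-a)\varphi Dv_1,\\
\dot X_2&=\Pi_{W^\perp}X-(t-a)^2v_2,
\end{aligned} \tag{5.1}$$
with unknown input $(v_0,v_1,v_2)$ and output $(CX,X_1,X_2)$. It has order $3n$ and bounded coefficients on $[a,b]$.

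Every $z$ in the statement gives a motion of (5.1) from the zero state, namely $X=\varphi z$, $X_1=X_2=0$, with
$$v_0=\dot X,\qquad v_1=hw,\qquad v_2=h\,\Pi_{W^\perp}z/(t-a).$$
These inputs have a common bound. For $v_2$, this follows from $\|\Pi_{W^\perp}z(t)\|\le\|z(t)-z(a)\|\le c(t-a)B(t)$ with a constant $c$. The output of this motion is $(\varphi Cz,0,0)$.

System (5.1) is left invertible. Indeed, take an invisible motion from the zero state on $[a,t']$ with $t'<b$, and put $z=X/\varphi$ on $(a,t']$. The equation $\dot X_1=0$ gives $\dot z=Az+Dv_1/h$. Here $v_1/h$ is bounded, so $z$ extends to an invisible motion of (2.1) on $[a,t']$. The equation $\dot X_2=0$ gives $\Pi_{W^\perp}z=(t-a)v_2/h$ almost everywhere, so $z(a)\in W$. Hence $z=0$. The case $t'=b$ follows by continuity of $X$.

Rescale the input of (5.1) and apply Theorem 4.1, feeding the observer with $(\varphi(Cz+\eta),0,0)$. It recovers $X$ uniformly, and $\hat X/\varphi$ is the required readout. ∎

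**Lemma 5.3 (Transfer of a limit).** *Consider a family of pairs $(z,f)$, where $f\in\mathbb R^n$, $\|f\|\le B$, and the signals $z$ are uniformly bounded on compact subsets of $(a,b)$. Let $I_1<I_2<\cdots$ be disjoint non-degenerate compact intervals in $(a,b)$ tending to $b$. Let $K_k$ be bounded kernels with*
$$\Big\|f-\int_{I_k}K_kz\,dt\Big\|\le2^{-k}B$$
*for all pairs. There is a block with states $\alpha,\mu\in\mathbb R^n$ which, fed with any locally integrable $\hat z$, satisfies for every $k$*
$$\|\mu(b)-f\|\le4\cdot2^{-k}B+2\sum_{i\le k}\int_{I_i}\|K_i(\hat z-z)\|\,dt. \tag{5.2}$$

*Proof.* Split the gap after $I_k$ into consecutive halves $J_k,J_k'$ of length $\ell_k$. Choose $c_k>0$ with $\|c_kK_kz\|\le\ell_k/|I_k|$ on $I_k$ for the whole family, and set
$$\begin{aligned}
\dot\alpha&=\operatorname{sat}_{\ell_k/|I_k|}(c_kK_k\hat z)&&\text{on }I_k,\\
\dot\mu&=3\cdot2^{-k}B\,\ell_k^{-1}\operatorname{sgn}(\alpha-c_k\mu)&&\text{on }J_k,\\
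\dot\alpha&=-\operatorname{sgn}\alpha&&\text{on }J_k'.
\end{aligned}$$
The speeds are integrable, and $\alpha=0$ at the start of each $I_k$.

Write $f_k=\int_{I_k}K_kz\,dt$, $f_0=0$ and $\delta_k=\int_{I_k}\|K_k(\hat z-z)\|\,dt$. Saturation is 1-Lipschitz, so $\|\alpha/c_k-f_k\|\le\delta_k$ on $J_k$. During $J_k$, $\mu$ moves straight towards $\alpha/c_k$ until it arrives or has covered the distance $3\cdot2^{-k}B$. This distance is at least $\|f_k-f_{k-1}\|$. The value $\mu_k$ at the end of $J_k$ therefore satisfies
$$\|\mu_k-f_k\|\le\|\mu_{k-1}-f_{k-1}\|+2\delta_k,\qquad\mu_0=0.$$
After $J_k$, $\mu$ travels at most $3\cdot2^{-k}B$. This proves (5.2). ∎

By (5.2), if $\hat z$ recovers $z$ on compact subsets of $(a,b)$, then $\mu(b)$ recovers $f$.

### 5.3. Cascaded observer design

**Proposition 5.4 (Bounded initial error).** *Let (2.1) be left invertible on $[a,b]$. Let $b'\in(a,b)$ be such that every invisible motion on $[a,t]$ with $t\in[b',b]$ ends at zero. There is a block of order $24n+3$ with bounded readout that recovers, in $L^1(b',b)$, every admissible motion with $\|x(a)\|\le1$.*

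*Proof.* Let $\mathcal N_t$ be the space of initial values of invisible motions on $[a,t]$, with $\mathcal N_a=\mathbb R^n$. By left invertibility, each $c\in\mathcal N_t$ determines a unique such motion $\nu(\cdot;c)$, which is linear in $c$.

The spaces $\mathcal N_t$ decrease with $t$. Hence there is a finite partition $a=t_0<\dots<t_l=b$ such that $\mathcal N_t$ equals a fixed space $\mathcal M_i$ on $(t_i,t_{i+1})$. Note that $\mathcal N_{t_{i+1}}\subset\mathcal M_i\subset\mathcal N_{t_i}$. For a motion $x$, define
$$\begin{aligned}
f_i&=x(t_i)-\nu\big(t_i;\Pi_{\mathcal N_{t_i}}x(a)\big),\\
z_i(t)&=x(t)-\nu\big(t;\Pi_{\mathcal M_i}x(a)\big),\qquad t_i\le t<t_{i+1}.
\end{aligned}$$
Then $f_0=0$ and $Cz_i=Cx$. Stage $i$ of the cascade acts on $[t_i,t_{i+1}]$. It receives a vector $\hat f_i$ that recovers $f_i$, starting with $\hat f_0=0$. It then recovers $z_i$ and $f_{i+1}$.

*Recovery of $z_i$.* The function $z_i-\Phi(\cdot,t_i)f_i$ solves (2.1) and starts in
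$$W_i=\{\nu(t_i;c):c\in\mathcal N_{t_i}\cap\mathcal M_i^\perp\}.$$
Take a basis of $\mathcal M_i$ and the minimum norm inputs of the corresponding invisible motions. They provide a common bound $B(t)$ as required in Lemma 5.2.

To check the other hypothesis of that lemma, let an invisible motion on $[t_i,t]$, $t_i<t<t_{i+1}$, start at $\nu(t_i;c)$ with $c\in\mathcal N_{t_i}\cap\mathcal M_i^\perp$. Joining it to $\nu(\cdot;c)$ shows that $c\in\mathcal N_t=\mathcal M_i$. Thus $c=0$, and the joined motion vanishes by left invertibility.

Feed the block of Lemma 5.2 with $y-C\Phi(\cdot,t_i)\hat f_i$. The error in $\hat f_i$ acts as additional noise. Adding $\Phi(\cdot,t_i)\hat f_i$ to the readout gives a signal $\hat z_i$ that recovers $z_i$ on compact subsets of $(t_i,t_{i+1})$.

*Recovery of $f_{i+1}$.* Fix $s\in(t_i,t_{i+1})$, and let $x$ be any motion with $z_i=0$ on $(s,t_{i+1})$. Put $c=\Pi_{\mathcal M_i}x(a)$. Following $\nu(\cdot;c)$ on $[a,s]$ and $x$ on $[s,t_{i+1}]$ gives an invisible motion on the closed interval $[a,t_{i+1}]$. Hence
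$$c\in\mathcal N_{t_{i+1}},\qquad\Pi_{\mathcal N_{t_{i+1}}}x(a)=c,\qquad\nu(t_{i+1};c)=x(t_{i+1}),$$
and so $f_{i+1}=0$.

Apply Lemma 2.3 to the functionals $\int k^Tz_i\,dt$ with bounded $k$ of compact support in $(s,t_{i+1})$. They approximate each component of $f_{i+1}$ to any accuracy, uniformly over admissible motions. Moving $s$ successively towards $t_{i+1}$ yields the intervals and kernels of Lemma 5.3. Its block, fed with $\hat z_i$, delivers $\hat f_{i+1}=\mu(t_{i+1})$.

*Readout and order.* Let $\bar B$ bound all motions under consideration, and read out $\operatorname{sat}_{\bar B}\hat z_i$ on $(t_i,t_{i+1})$. For $t\ge b'$ the invisible term in $z_i(t)$ vanishes, so $z_i(t)=x(t)$. Boundedness and recovery on compact subsets imply recovery in $L^1(b',b)$.

Each stage has $8n+1$ states. They run for one interval of the partition and are held for the next. During the third they are returned to zero by $\dot\xi=-\lambda\operatorname{sgn}\xi$, with $\lambda$ large enough for their a priori bound. Three groups of states used in rotation therefore suffice. ∎

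### 5.4. The complete sliding mode observer

Let (2.1) be strongly reconstructible. Choose $a_0=0$ and $a_{k+1}\ge\tau(a_k)$ with $a_k\to\infty$, and put $\mathcal I_k=[a_k,a_{k+1}]$. An invisible motion that starts at zero can be extended by zero back to time $0$. The system is thus left invertible on every compact interval in $[a_1,\infty)$.

The observer runs in overlapping cycles $k=0,1,\dots$. Cycle $k$ uses group $k \bmod 4$ of four groups of $25n+3$ states and consists of the following steps.

i) On $\mathcal I_k$, clear the group by $\dot\xi=-2|\mathcal I_k|^{-1}(1+\|\xi\|^2)\operatorname{sgn}\xi$. Since $\arctan\|\xi\|<2$, this succeeds from every initial state.

ii) By Lemma 2.3, choose a bounded kernel $K$ such that all admissible motions satisfy
$$\Big\|x(a_{k+2})-\int_{\mathcal I_{k+1}}KCx\,dt\Big\|\le\tfrac12 .$$
Integrate $\dot q=Ky$ on $\mathcal I_{k+1}$ and then hold $q$.

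iii) On $\mathcal I_{k+2}\cup\mathcal I_{k+3}$, run the block of Proposition 5.4 with $b'=a_{k+3}$. Feed it with $y-C\Phi(\cdot,a_{k+2})q$ and call its readout $\hat z$.

iv) On $\mathcal I_{k+3}$, put $\tilde x=\Phi(\cdot,a_{k+2})q+\hat z$ and update the common estimate by
$$\dot{\hat x}=A\hat x+\lambda_k\big(1+\|\tilde x-\hat x\|^2\big)\operatorname{sgn}(\tilde x-\hat x), \tag{5.3}$$
where $\lambda_k=5\sup_{\mathcal I_{k+3}}(\|A\|+\|D\|)+10/|\mathcal I_{k+3}|$.

*Proof of (2)⇒(3) in Theorem 5.1.* The order is $4(25n+3)+n=101n+12$. The right-hand side has the integrable bounds of Definition 2.2. The only superlinear terms occur in i) and iv), and they point inwards for large states. Hence no solution escapes.

Let $a_k\ge t_0$. For sufficiently small noise, $x-\Phi(\cdot,a_{k+2})q$ is an admissible motion of norm at most one at $a_{k+2}$. This holds for all initial states of plant and observer, and likewise in cycle $k+1$. By Proposition 5.4, $d=\tilde x-x$ is then bounded by a fixed constant on $\mathcal I_{k+3}\cup\mathcal I_{k+4}$. Its $L^1$ norm on this set tends to zero with the noise, uniformly over motions and solutions.

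Let $e=x-\hat x$, so that $\tilde x-\hat x=e+d$. If $e\ne0$ and $\|d\|\le\|e\|/2$, then
$$(\operatorname{sgn}e)^T\operatorname{sgn}(e+d)\ge\frac{\sqrt3}2,\qquad1+\|e+d\|^2\ge\frac{1+\|e\|^2}4 .$$
As $\sqrt3/8>1/5$, equation (5.3) gives $\frac d{dt}\arctan\|e\|\le-2/|\mathcal I|$ in this case, where $\mathcal I$ is the current interval. In every case this derivative is bounded above by a constant, because $1+\|e+d\|^2\le2(1+\|d\|^2)(1+\|e\|^2)$.

Fix $\theta>0$. Wherever $\|e\|>2\theta$,
$$\frac d{dt}\arctan\|e\|\le-\frac2{|\mathcal I|}+c\,\mathbf 1_{\{\|d\|>\theta\}},$$
with $c$ independent of $\theta$. Let $t\in\mathcal I_{k+4}$. Integrate from the last time in $[a_{k+3},t]$ at which $\|e\|\le2\theta$. If there is none, integrate from $a_{k+3}$ and use $\pi/2<2$. Both cases give
$$\arctan\|e(t)\|\le2\theta+c\,\|d\|_1/\theta. \tag{5.4}$$
Thus $\hat x$ recovers $x$ uniformly on $\mathcal I_{k+4}$.

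Take $t_f=a_{k+4}$ for the first $k$ with $a_k\ge t_0$. Finitely many intervals cover $[t_f,t_1]$, and by causality one may set $\eta=0$ after $t_1$. This proves (3). If $\tau(a)\le a+T$, the choice $a_k=kT$ gives $t_f\le t_0+5T$. ∎

For periodic coefficients, take $a_k=kT$ with $T\ge\tau(0)$ a multiple of the period. All cycles can then be chosen as translates of each other, so the robustness is uniform in time.

### 5.5. Uniform robustness

System (2.1) is called *uniformly strongly observable* if for every $\ell\in(0,1]$ there is $H(\ell)$ such that every motion on any interval $[s,s+\ell]$ satisfies
$$\|x(s+\ell)\|\le\ell\,\|w\|_\infty+H(\ell)\int_s^{s+\ell}\|Cx\|\,dt. \tag{5.5}$$

**Theorem 5.5 (Uniform observers).** *Let $A,D,C$ be measurable and bounded on $[0,\infty)$. The system is uniformly strongly observable if and only if, for every $T>0$, there is a sliding mode observer with the following property. For each $\varepsilon\in(0,1]$ there is $\delta>0$ such that*
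$$t\ge t_0+T,\quad\int_{t-T}^t\|\eta\|\,ds\le\delta\quad\Longrightarrow\quad\|x(t)-\hat x(t)\|\le\varepsilon$$
*for all $t_0$, all admissible motions, all initial states and all solutions. The order can be taken as $O(n)$. If $H(\ell)$ is polynomially bounded in $1/\ell$, then $1/\delta$ can be taken polynomially bounded in $1/\varepsilon$.*

*Proof.* For necessity, take $T=\ell$ and $\varepsilon=\ell/2$. Let $x$ be admissible on $[s,s+\ell]$ with $\|Cx\|_1\le\delta$. The measurement $y=0$ arises both from the zero motion and from $x$ with $\eta=-Cx$. Hence $\|x(s+\ell)\|\le\ell$. Scaling gives (5.5) with $H(\ell)=\ell/\delta$.

For sufficiency, regard a component of $x(s+\ell)$ as a functional of $(w,Cx)\in L^\infty\times L^1$. It is well defined and dominated by the right-hand side of (5.5). A Hahn–Banach extension gives a kernel $k$ with $\|k\|_\infty\le H(\ell)$ such that this component differs from $\int k^TCx\,dt$ by at most $\ell\|w\|_\infty$. The difference is a regular functional, so it equals $\int\gamma^Tw\,dt$ with $\|\gamma\|_1\le\ell$. These kernels are used in place of those from Lemma 2.3.

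Put $\Delta=\min(T/5,1)$ and $a_k=k\Delta$. Keep steps i), ii) and iv). With $x'=x-\Phi(\cdot,a_{k+2})q$ and $b=a_{k+3}$, replace step iii) by two blocks.

- On $\mathcal I_{k+2}$, apply Lemma 5.3 to $z=Cx'$, $f=x'(b)$ and $I_i=[b-3\cdot2^{-i-1}\Delta,\ b-2^{-i}\Delta]$. Use the kernels for the right endpoints of the $I_i$. They have accuracy $O(2^{-i})$ for $f$, since $x'$ has a Lipschitz constant independent of $k$ when $\|x'(a_{k+2})\|\le1$.
- On $\mathcal I_{k+3}$, apply Theorem 4.1 to $x'-\Phi(\cdot,b)f$, using $\mu(b)$ in place of $f$ in the fed signal. Add $\Phi(\cdot,b)\mu(b)$ to its estimate and saturate at a bound for $x'$ to obtain $\hat z$.

The scalings that lead to (3.1) are independent of $k$. In (3.2), one can use windows of length $c/M$ ending at $t_i$, with a fixed $c>0$. Then $1/\rho$ is bounded by a polynomial in $M$ and $H(c/M)$. Hence $\kappa$, $\omega$ and the thresholds $s_j$ can be chosen independently of $k$. The same holds for the bounds (5.2) and (5.4). The estimate for $t\in\mathcal I_{k+4}$ involves only the noise on $[a_k,t]\subset[t-T,t]$. This proves uniformity.

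If $H$ is polynomially bounded, one can take $\kappa(\varepsilon)=c_1\varepsilon^{-q_1}$ for $\varepsilon\le1$. Then $\omega(s)\le c_2s^{1/(q_1+1)}$ for small $s$, and (4.1) holds with $s_{j+1}=c_3s_j^{q_2}$ for suitable constants. The error bound of Theorem 4.1 is thus at most a constant times a positive power of $\|\eta\|_1$. Estimates (5.2) and (5.4) preserve bounds of this type after the free index and $\theta$ are optimized. ∎

## 6. Examples

**Example 6.1 (Smooth systems).** Let the coefficients be smooth. Suppose that, locally on a dense open set of times, motions with smooth inputs satisfy
$$x=\sum_{i<\nu}G_i(t)\,(Cx)^{(i)}$$
with smooth $G_i$. Formulas of this type underlie [6, 9, 15]. Approximating a bounded input in $L^1$ by smooth ones shows that the formula holds for all motions in the sense of distributions. Invisible motions thus vanish on a dense set, and the system is strongly observable. Theorem 5.1 gives an exact observer with any prescribed settling time. Ranks may change, and the input need not be differentiable.

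**Example 6.2 (A chain with measurable links).** Consider
$$\dot x_i=a_i(t)x_{i+1}\quad(i<n),\qquad\dot x_n=w,\qquad y=x_1,$$
where the $a_i$ are bounded and measurable, and none vanishes almost everywhere on an interval. If $x_i\equiv0$ on an interval, then $x_{i+1}$ vanishes on a dense subset and hence everywhere on it. The system is therefore strongly observable and has an exact observer.

The $a_i$ may be indicator functions of disjoint sets, each of positive measure in every interval. At any instant, at most one link of the chain is then present.

**Example 6.3 (Two non-minimum phase modes).** Consider
$$\dot x_1=w,\qquad\dot x_2=x_1+x_2,\qquad y=x_1-c(t)x_2,$$
where $c$ alternates between $0$ and $1$ at integer times. Between switches, invisible motions satisfy $x_1=cx_2$ and $\dot x_2=(1+c)x_2$. Both modes thus have an unstable zero, and neither is strongly detectable.

At a switch, continuity of $x_1$ and $x_2$ forces an invisible motion to vanish, and it remains zero afterwards. The system is strongly reconstructible with $\tau(a)=a+2$. It has an observer that is exact after at most ten time units. By periodicity, its robustness is uniform in time.

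## 7. Conclusion and Outlook

For LTV systems with known, measurable, locally bounded coefficients and a known input bound, strong reconstructibility is necessary and sufficient for robust, finite time exact estimation by a finite-dimensional observer. The rank, smoothness and stability assumptions of differentiator based designs are not needed for existence. Estimators with unlimited memory achieve eventual exactness on no larger class of systems than sliding mode observers of order $O(n)$.

Three questions remain open. The noise exponent from Theorem 5.5 is not claimed to be optimal, and a counterpart of the optimal differentiators in [13] would be desirable. The gains use future values of the coefficients, which excludes scheduling parameters that are only measured online. Finally, the plant copy and the accumulated output error make sense for nonlinear systems, but a nonlinear substitute for Lemma 3.1 is missing.
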